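# Bayes-Optimal Level Set Estimation Using Sorted Randomized Straddle Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level set estimation (LSE) asks on which side of a threshold an unknown function lies at each input. The randomized straddle of Inatsu et al. (2024) selects queries with a confidence parameter drawn afresh from a chi-squared distribution. We ask which distribution is best, and what happens if the draws are sorted before use. We construct a single distribution, independent of the kernel, noise level, threshold and budget, whose draws in decreasing order make the straddle asymptotically Bayes optimal, including the leading constant. For $n$ points with a well-conditioned, possibly correlated Gaussian prior and $n\ll T\ll n^2/\log n$ queries, the expected loss is of order $(n/T)^2$, whereas the chi-squared rule can incur $(n/T)^{1+o(1)}$. The proof rests on two facts. Sorting turns the straddle into a sequential test with a convex boundary, and the boundary of Chernoff's optimal test for the sign of a normal mean is convex in the posterior standard deviation.

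## 1. Introduction

Screening and quality control often require deciding, from noisy measurements, which of many candidates exceed a threshold $\theta$. A standard rule for this LSE problem is the straddle (Bryan et al., 2005). Given a Gaussian process (GP) posterior with mean $\mu$ and standard deviation $\sigma$, it queries a maximizer of $\beta_t^{1/2}\sigma-|\mu-\theta|$.

The confidence parameter $\beta_t$ is usually held fixed in practice and increased with $t$ in theory. Adapting an idea of Takeno et al. (2023), Inatsu et al. (2024) instead draw it from the chi-squared distribution $\chi^2_2$. They bound the expected misclassification loss by $O(\sqrt{\gamma_T/T})$, where $\gamma_T$ is the maximum information gain.

Their draws do not depend on the data, so all $T$ of them can be made in advance and rearranged. How good can the straddle become if we choose both their distribution and their order? On large candidate sets, we show that it becomes asymptotically as good as the best of all adaptive methods.

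### 1.1. Related Work

Gotovos et al. (2013) and Shekhar and Javidi (2019) give high-probability guarantees for GP-based LSE, and Bect et al. (2019) prove consistency of look-ahead designs. Mason et al. (2022) obtain nearly optimal instance-dependent sample complexity. For independent points, LSE is the thresholding bandit problem (Locatelli et al., 2016; Tao et al., 2019). Ouhamma et al. (2021) treat the loss used here, with bounds for fixed gaps that lose a constant factor in the exponent. None of these results gives the leading constant of the Bayes risk.

For a single point, the loss of Inatsu et al. is that of the sequential test of Chernoff (1961). Bounds and asymptotics for its boundary are due to Bather (1962), Breakwell and Chernoff (1964) and Chernoff (1965). Fudenberg et al. (2018) prove monotonicity and Lipschitz continuity. To our knowledge, the convexity proved here is new. Its proof uses the classical idea of counting sign changes of solutions of parabolic equations (Angenent, 1988); see Ekström (2004) for a convexity theorem for the American put.

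The closest work on optimal design is Xie and Frazier (2013), who reduce Bayes-optimal comparison with a threshold under independent priors to one-point problems. Our lower bound uses the same idea of pricing samples. Lai (1987) derived horizon-dependent confidence bounds from a Brownian stopping problem, for cumulative regret. Our result differs in that the unmodified straddle attains the optimum with parameters fixed in advance, under correlation, and with no price to calibrate.

### 1.2. Contribution

- We propose the *sorted randomized straddle* and prove that its expected loss matches a lower bound for all adaptive methods up to a factor $1+o(1)$.
- We show that nonadaptive designs, and the straddle with $\chi^2_2$ draws in any order, can be worse by a factor $(T/n)^{1-o(1)}$.
- We prove that Chernoff's boundary is convex in the posterior standard deviation.

## 2. Preliminary

Let $|\mathcal X|=n$. In round $t\le T$ we query $x_t\in\mathcal X$ and observe $f(x_t)$ plus independent $N(0,v)$ noise.

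**Gaussian Process Model.** We assume $f\sim N(0,\mathbf K)$. Let $\mu_t(x)$ and $\sigma_t^2(x)$ be the posterior mean and variance after $t$ rounds, and put $m_t=\mu_t-\theta$. Following Inatsu et al., we classify by the sign of $m_{T-1}$, with $\operatorname{sgn}0=1$, and use the loss
$$
r_T=\frac1n\sum_{x\in\mathcal X}|f(x)-\theta|\,\mathbf 1\{\operatorname{sgn}(f(x)-\theta)\ne\operatorname{sgn}m_{T-1}(x)\}.
$$

**Assumption 2.1.** The numbers $\theta\in\mathbb R$ and $v,\lambda>0$ are fixed as $n\to\infty$. The matrix $\mathbf K$ has unit diagonal, $\mathbf K\succeq\lambda I$ and $\|\mathbf K\|_{\rm op}=o(n)$. The budget satisfies $b:=T/n\to\infty$ and $T=o(n^2/\log n)$.

The conditions on $\mathbf K$ hold for Gaussian and Matérn kernels on subsets of a lattice of fixed spacing (see Wendland, 2005, Chapter 12, for the smallest eigenvalue).

We write $\phi_s$ for the $N(0,s)$ density, $\phi=\phi_1$, and $\xi$ for a standard Brownian motion. Positive constants $c,C$ may change from line to line.

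**Chernoff's Test.** Let $M(s)$ be a standard Brownian motion as $s$ runs *downward* from $s_0$ to $0$. Then $M(s)$ is the posterior mean of $M(0)$ when the posterior variance is $s$. Stopping at $S$ and reporting the sign of $M(S)$ has risk
$$
\mathcal R(S)=\mathbb E\big[|M(0)|\,\mathbf 1\{\operatorname{sgn}M(0)\ne\operatorname{sgn}M(S)\}\big]=\tfrac12\mathbb E\big[|M(0)|-|M(S)|\big].
$$
Chernoff's problem is to minimize $\mathcal R(S)+\kappa\,\mathbb E[1/S-1/s_0]$. For $\kappa=1$, it is optimal to stop when first $|M(s)|\ge g(\sqrt s)$, where $g$ is *Chernoff's boundary* (Appendix A.1). For $\kappa=\epsilon^3$, scaling gives the boundary $\epsilon g(\sigma/\epsilon)$.

## 3. Proposed Method

### 3.1. Distribution of the Confidence Parameter

The process $Y^u(\rho)=u+\xi(\rho^2)$ is the running mean of observations of $u$, indexed by its standard error $\rho$. For a boundary $h$, define
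$$
\tau_h(Y)=\big(\sup\{\rho>0:|Y(\rho)|\ge h(\rho)\}\big)^{-2},\qquad W(h)=\int_{\mathbb R}\mathbb E[\tau_h(Y^u)]\,du .
$$
Thus $W(h)$ is the sampling effort of the test with boundary $h$ under a flat prior. For $z>0$, let
$$
\alpha(z)=\sup_{\sigma\ge0}\{z\sigma-g(\sigma)\},\qquad g_z(\sigma)=\sup_{z'\ge z}\{z'\sigma-\alpha(z')\},
$$
and put $w(z)=W(g_z)$ and $W_*=W(g)$.

**Definition 3.1.** Let $\pi_*$ be the distribution on $(0,\infty)$ with $\pi_*([z^2,\infty))=w(z)/W_*$.

Lemma A.2 shows that $0<W_*<\infty$ and that $\pi_*$ is a probability distribution. It has no parameters. Its tail at $\beta$ is $e^{-(1+o(1))\beta/6}$, compared with $e^{-\beta/2}$ for $\chi_2^2$.

### 3.2. Acquisition Function

**Definition 3.2 (Sorted Randomized Straddle).** Let $\beta_1\ge\dots\ge\beta_T$ be the order statistics of $T$ independent draws from $\pi_*$. With $z_t=\beta_t^{1/2}$, define
$$
a_{t-1}(x)=\max\{z_t\sigma_{t-1}(x)-|m_{t-1}(x)|,\,0\},\qquad a_t^*=\max_x a_{t-1}(x).
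$$

This is the acquisition function of Inatsu et al. Only the parameters differ.

> **Algorithm 1.** Input: prior, threshold $\theta$, budget $T$.
> 1. Draw $T$ values from $\pi_*$ and sort them in decreasing order.
> 2. For $t=1,\dots,T$, query any maximizer $x_t$ of $a_{t-1}$ and update the posterior.
> 3. Return $\{x:m_{T-1}(x)\ge0\}$ and its complement.

## 4. Theoretical Analysis

We first state the lower bound. Define
$$
r^*_{n,T}=\tfrac12\,W_*^3\,\phi(\theta)^3\,v^2\,(n/T)^2 .
$$

**Theorem 4.1.** Under Assumption 2.1, every adaptive sampling rule, with any classifier, has expected loss at least $(1-o(1))\,r^*_{n,T}$. The $o(1)$ term is uniform over rules.

Our main result is that Algorithm 1 attains this bound.

**Theorem 4.2.** Under Assumption 2.1, Algorithm 1 satisfies $\mathbb E[r_T]=(1+o(1))\,r^*_{n,T}$.

Here $\gamma_T\asymp n\log b$, so the guarantee of Inatsu et al. is $O(\sqrt{\log b/b})$, while $r^*_{n,T}\asymp b^{-2}$. A sharper analysis of their algorithm could not close this gap.

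**Theorem 4.3.** Let Assumption 2.1 hold.

1. Every nonadaptive design, including random sampling and uncertainty sampling, has $\mathbb E[r_T]\ge c/b$.
2. Let $\mathbf K=I$ and $\theta=0$, and use $T$ independent $\chi^2_2$ draws in any order. If ties in $a_{t-1}$ are broken by maximizing $z_t\sigma_{t-1}-|m_{t-1}|$, then $\mathbb E[r_T]\ge b^{-1-o(1)}$.

Two facts explain Theorem 4.2. The first holds for every kernel and every domain.

**Lemma 4.1.** Let $z_1\ge\dots\ge z_t$ and $h(\sigma)=\max_{i\le t}(z_i\sigma-a_i^*)$.

1. If $i\le t$ and $a_i^*>0$, then $|m_{i-1}(x_i)|=z_i\sigma_{i-1}(x_i)-a_i^*\le h(\sigma_{i-1}(x_i))$.
2. For every $x$, some $i\le t$ satisfies $|m_{i-1}(x)|\ge h(\sigma_{i-1}(x))$.

So a sorted straddle runs one common sequential test at all points, with a convex boundary $h$. The second fact is that the optimal test has this shape.

**Theorem 4.4.** Chernoff's boundary $g$ is convex on $[0,\infty)$.

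The distribution $\pi_*$ gives each slope $z$ exactly the share of the budget needed to push its line until it is tangent to a rescaled copy of $g$. These shares do not depend on the scale, which is why one distribution serves all problems. The algorithm never checks its position against $g$, so we must also show that errors cannot accumulate. Lemma A.3 does this.

## 5. Conclusion

With the right distribution and order of its confidence parameters, the straddle is asymptotically Bayes optimal, at the computational cost of one sort.

The result has three limitations. First, it concerns finite sets with many observations per point and a known budget. Second, $\pi_*$ is defined through a free boundary; we have not tabulated it, and we report no experiments. Third, we do not know whether some distribution attains the optimal constant without sorting.

# Appendix

## A. Properties of Chernoff's Boundary

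### A.1. Basic Estimates

For $M(s)=y\ge0$, let
$$
V(y,s)=\sup_S\mathbb E\big[\tfrac12(|M(S)|-y)-(1/S-1/s)\big],\qquad g(\sigma)=\min\{y\ge0:V(y,\sigma^2)=0\},
$$
and $g(0)=0$. Since $\mathbb EM(S)=y$, scaling gives $V(y,\sigma^2)=\sigma\bar V(y/\sigma,\sigma^{-3})$, where
$$
\bar V(\zeta,\kappa)=\sup_{\tau<1}\mathbb E\big[(\xi(\tau)-\zeta)_+-\kappa\tau/(1-\tau)\big].
$$
The function $\bar V$ is finite, jointly convex and nonincreasing in each argument. Hence $V$ is continuous. Also $0\le V\le\sqrt s$.

We use the standard facts of optimal stopping (Peskir and Shiryaev, 2006, Section 2, applied on $s\ge\delta$ with $\delta\downarrow0$). The process $V(|M(s)|,s)+\frac12|M(s)|-1/s$ is a supermartingale. It is a martingale until $V$ first vanishes, and that time is optimal. By the Markov property, this holds in any filtration in which $M$ is a Brownian motion.

The next lemma is essentially known from the works cited in Section 1.1.

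**Lemma A.1.** The function $g$ is continuous, $g(\sigma)/\sigma$ is strictly increasing, and $0<g(\sigma)\le\sigma^4/4$ for $\sigma>0$. As $\sigma\to\infty$, $g(\sigma)\sim\sigma\sqrt{6\log\sigma}$.

*Proof.* Write $g(\sigma)=\sigma\zeta(\sigma^{-3})$, where $\zeta(\kappa)$ is the least zero of $\bar V(\cdot,\kappa)$. This function is convex and nonincreasing. A small deterministic $\tau$ shows $\zeta(\kappa)>0$. The inequality $(x-\zeta)_+\le x^2/(4\zeta)$ shows $\zeta(\kappa)\le1/(4\kappa)$. Hence $\zeta(\cdot)$ is continuous and strictly decreasing.

Taking $\tau=1-\delta$ for arbitrarily small $\delta$ gives $\zeta(\kappa)^2\ge(2-o(1))\log(1/\kappa)$ as $\kappa\to0$. Conversely, for $\zeta\ge2$ and $t\le1$,
$$
(x-\zeta)_+\le\Phi(x,t):=4\zeta^{-1}e^{-\zeta^2(1+t)/2}(\cosh\zeta x-1),\qquad(\partial_t+\tfrac12\partial_x^2)\Phi\le2\zeta e^{-\zeta^2/2}.
$$
By Itô's formula, $\bar V(\zeta,\kappa)=0$ when $\kappa\ge2\zeta e^{-\zeta^2/2}$. Thus $\zeta(\kappa)^2\sim2\log(1/\kappa)$. ∎

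### A.2. Proof of Theorem 4.4

Suppose $g$ is not convex. Raising a chord slightly gives a line $\ell(\sigma)=z\sigma-a$ and points $0<\sigma_1<\sigma_2<\sigma_3$ with $\ell>g$ at $\sigma_1,\sigma_3$ and $\ell<g$ at $\sigma_2$. Since $g(\sigma)/\sigma$ is strictly increasing, we may take $z,a>0$. We compare $V$ with an explicit solution whose free boundary is $\ell$.

*Step 1: the comparison function.* For $0<t\le z$, let
$$
F(t)=te^{-t^2/2}\int_t^z(z^2u^{-2}-1)e^{u^2/2}\,du,
$$
and let $F=0$ beyond $z$. On $(0,z)$ we have $F>0$ and $tF'+(t^2-1)F=t^2-z^2$. Therefore
$$
F''+tF'+2F=2,\qquad F(z)=F'(z)=0.
$$
Put $U(y,s)=s^{-1}F((y+a)/\sqrt s)$. Then $U>0$ exactly when $y<\ell(\sqrt s)$, and there $\frac12U_{yy}-U_s=s^{-2}$. Moreover,
$$
q(s):=-U_y(0,s)=a^{-3}G(a/\sqrt s),\qquad G(t)=t^3P(t),\quad P=-F'.
$$

*Step 2: the set $\{q>1/2\}$ is an interval.* On $(0,z)$, the function $P$ solves $P''+tP'+3P=0$. So does $(1-t^2)e^{-t^2/2}$, which has only one positive zero. Since $P(z)=0$, Sturm's separation theorem leaves $P$ at most one zero in $(0,z)$, and such a zero is simple. Hence $\{G>0\}$ is an interval.

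At a critical point of $G$ in this interval, $tP'=-3P$. This gives $P''=0$ and $G''=-12tP<0$. So $G$ has no local minimum there, and the claim follows.

*Step 3: three paths.* Let $D=U-V$, and let $\Lambda$ be the local time of $M$ at zero. By the Itô–Tanaka formula, $U(|M|,s)+\int q\,d\Lambda-1/s$ is a supermartingale, and a martingale while $U>0$. The same holds with $V$ and $1/2$ in place of $U$ and $q$. Consequently
$$
D(|M|,s)+\int(q-\tfrac12)\,d\Lambda
$$
is a submartingale while $D>0$ and a supermartingale while $D<0$.

Put $s_i=\sigma_i^2$ and $y_i=\min\{g(\sigma_i),\ell(\sigma_i)\}$. The values $D(y_i,s_i)$ have signs $+,-,+$, and $D(y,s_i)$ never has the opposite sign for $y\ge y_i$.

Start $M$ at $(y_i,s_i)$ and stop when $D=0$ or $s=\delta$. For small $\delta$ we have $|D(\cdot,\delta)|\le\sqrt\delta$. Optional stopping then shows that $\mathbb E\int(q-\frac12)\,d\Lambda$ has the same strict sign as $D(y_i,s_i)$.

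Since $\Lambda$ grows only when $M=0$, some realization of $|M|$ gives a continuous path $\Gamma_i:[t_i,s_i]\to[0,\infty)$ such that:

- $\Gamma_i(s_i)=y_i$ and $\Gamma_i(t_i)=0$;
- $D$ has a constant strict sign along $\Gamma_i$;
- $q(t_i)-\frac12$ has that same sign.

We claim $t_i<t_{i+1}$ for $i=1,2$. This is clear if $t_{i+1}>s_i$. Otherwise, the sign of $D(\cdot,s_i)$ forces $\Gamma_{i+1}(s_i)<\Gamma_i(s_i)$. The two paths cannot meet, so $\Gamma_i>0$ at $\max\{t_i,t_{i+1}\}$. This proves the claim.

Thus $q-\frac12$ has signs $+,-,+$ at $t_1<t_2<t_3$, contradicting Step 2. ∎

### A.3. The Distribution $\pi_*$

Call a continuous function $h$ on $[0,\infty)$ *admissible* if $h(0)<0$ and $h(\sigma)\sim\sigma\sqrt{6\log\sigma}$ at infinity. Let
$$
I_h^\pm(\sigma)=\inf_{\rho\ge\sigma}\{h(\rho)\mp\xi(\rho^2)\}.
$$
We have $|Y^u|<h$ on $[\sigma,\infty)$ exactly when $-I_h^-(\sigma)<u<I_h^+(\sigma)$. Therefore
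$$
W(h)=\int_0^\infty\mathbb E\big[(I_h^+(\sigma)+I_h^-(\sigma))_+\big]\,2\sigma^{-3}d\sigma,\qquad I_h^++I_h^-\le2h. \tag{A.1}
$$
In particular, $W(h+\delta)\to W(h)$ as $\delta\to0$ for admissible $h$.

Put $\psi(\rho)=\rho\sqrt{5\log\rho}$. The reflection principle on the grid $1.01^jR$ gives, for $R\ge2$,
$$
\mathbb P\Big(\sup_{t\le\rho^2}|\xi(t)|\ge0.95\,\psi(\rho)\text{ for some }\rho\ge R\Big)\le CR^{-2}. \tag{A.2}
$$

Let $g'$ denote the right derivative. Let $\sigma_z$ be the least maximizer in the definition of $\alpha(z)$, and put $d_z=\alpha(z)/z$. Both are nondecreasing in $z$, the first is left-continuous, and $0<d_z<\sigma_z$. By Theorem 4.4,
$$
g_z(\sigma)=z(\sigma-d_z)\ \text{ on }[0,\sigma_z],\qquad g_z=g\ \text{ on }[\sigma_z,\infty).
$$

**Lemma A.2.**

1. As $z\to\infty$, we have $\log\sigma_z\sim\log\alpha(z)\sim z^2/6$ and $d_z=o(\sigma_z)$.
2. Given $C_1\ge1$ and $\underline z>0$, there is $C_2$ such that $C_1g_z(\rho/C_1)\ge\psi(\rho)$ whenever $z\ge\underline z$ and $\rho\ge C_2d_z$.
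3. The function $w$ is continuous and nonincreasing, $w(0+)=W_*\in(0,\infty)$, and $w(z)\asymp z/d_z$ as $z\to\infty$.

*Proof.* (1) Convexity gives $g(\sigma_z)\le z\sigma_z\le g(2\sigma_z)-g(\sigma_z)$. Hence $z\sim g(\sigma_z)/\sigma_z\sim\sqrt{6\log\sigma_z}$, and $d_z=\sigma_z-g(\sigma_z)/z=o(\sigma_z)$. Also $\sigma_{z-1}\le\alpha(z)\le z\sigma_z$.

(2) For $\rho\ge C_1\sigma_z$, use Lemma A.1 and take $C_2$ large. For $C_2d_z\le\rho<C_1\sigma_z$, the left side is at least $(1-C_1/C_2)z\rho$, which suffices for large $z$ by (1). For bounded $z$, this range is empty when $C_2$ is large.

(3) The map $z\mapsto g_z$ is nonincreasing and continuous in the uniform norm, and $0\le g-g_z\le\alpha(z)\to0$ as $z\to0$. Since $\int g(\sigma)\sigma^{-3}d\sigma<\infty$, dominated convergence in (A.1) gives continuity and $w(0+)=W_*<\infty$. Next,
$$
w(z)\le4z/d_z+4\int_{\sigma_z}^\infty g(\sigma)\sigma^{-3}d\sigma=O(z/d_z).
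$$
For large $z$ and $\sigma\ge C_2d_z$, (2) and (A.2) give $I_{g_z}^\pm(\sigma)\ge0.05z(\sigma-d_z)$ with probability at least $1/2$. Integrating gives the lower bound, and hence also $W_*>0$. ∎

### A.4. The Budget Shares Determine the Boundary

**Lemma A.3.** Let $A:(0,\infty)\to[0,\infty)$ be nondecreasing, with $A=O(\alpha)$ at infinity, and put $h_z(\sigma)=\sup_{z'\ge z}\{z'\sigma-A(z')\}$. Suppose that, for every $z>0$ and every admissible $h$,
$$
h\le h_z\ \Rightarrow\ W(h)\le w(z),\qquad h\ge h_z\ \Rightarrow\ W(h)\ge w(z). \tag{A.3}
$$
Then $A=\alpha$.

*Proof.* Let $z_0=\inf\{z:A=\alpha\text{ on }(z,\infty)\}\in[0,\infty]$, and suppose $z_0>0$. All limits below are as $z\uparrow z_0$. Define
$$
e^\pm(z)=\sup_{z'\ge z}\big(A(z')/\alpha(z')-1\big)_\pm .
$$
By monotonicity of $A$, these suprema can be restricted to $[z,z_0)$. Moreover, $e^+$ stays bounded, and it tends to zero if $z_0<\infty$.

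We will show that, near $z_0$, $e^-\le\delta e^+$ for every $\delta>0$, and $e^+\le Ce^-$. Then both vanish at some $z<z_0$, a contradiction.

*Step 1: sensitivity of $W$.* Along a sequence $z\uparrow z_0$, consider convex admissible functions $h$, depending on $z$, such that
$$
C_1g_z(\sigma/C_1)\le h(\sigma)\le\tfrac12g_z(2\sigma)
$$
for a fixed $C_1\ge1$. If $z_0<\infty$, assume also that $h\to g_{z_0}$ locally uniformly. The interpolants $h^\vartheta=g_z+\vartheta(h-g_z)$, $\vartheta\in[0,1]$, have the same properties.

Let $\rho^\pm$ be the least minimizers in $I^\pm=I^\pm_{h^\vartheta}(\sigma)$, and define the measure
$$
\nu(E)=\sum_\pm\int_0^1\!\!\int_0^\infty\mathbb P(I^++I^->0,\ \rho^\pm\in E)\,2\sigma^{-3}d\sigma\,d\vartheta .
$$
Only $\sigma>d_z/2$ contributes, so the total mass is at most $8d_z^{-2}$. We claim that
$$
\nu((R,\infty))\le CR^{-2}\quad\text{for all }R>0. \tag{A.4}
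$$
It suffices to treat $R\ge C_2d_z$. The range $\sigma\ge R/20$ contributes $O(R^{-2})$. If $\sigma<R/20$ and $\rho>R$ is a minimizer, convexity and Lemma A.2(2) give
$$
|\xi(\rho^2)-\xi(\sigma^2)|\ge h^\vartheta(\rho)-h^\vartheta(\sigma)\ge0.95\,\psi(\rho).
$$
So (A.2) proves (A.4).

For almost every path, $I^\pm$ is concave and Lipschitz in $\vartheta$, with derivative $(h-g_z)(\rho^\pm)$ almost everywhere. By (A.1) and Fubini's theorem, which (A.4) justifies,
$$
W(h)-w(z)=\int(h-g_z)\,d\nu .
$$

Put $p=1/2$ if $z_0=\infty$. Otherwise fix $p\in(0,1/2]$ with $(1-p)^2\sigma_{z_0}>d_{z_0}$. We claim that, eventually,
$$
\begin{aligned}
&\text{(a)}\quad\nu\big((0,(1-p)^2\sigma_z]\big)\ge c\,d_z^{-2},\\
&\text{(b)}\quad\textstyle\int\alpha(z\vee g'(2\sigma))\,d\nu\le C\alpha(z)d_z^{-2},\\
&\text{(c)}\quad\textstyle\int_{(\sigma_z,\sigma_{z_0})}\alpha(g'(\sigma))\,d\nu=o(\alpha(z)d_z^{-2}),
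\end{aligned}
$$
where $\sigma_\infty=\infty$.

We have $\alpha(g'(\sigma))\le\sigma g'(\sigma)\le g(2\sigma)$. Summing (A.4) over dyadic intervals gives $\int_{[\sigma_z/2,\infty)}g(4\sigma)\,d\nu\le Cz/\sigma_z$. Since $\alpha(z)d_z^{-2}=z/d_z$, this proves (b), and also (c) when $z_0=\infty$.

When $z_0=\infty$, Lemma A.2(2) and (A.2) show that $\nu$ has mass at least $cd_z^{-2}$. Then (A.4) and $d_z=o(\sigma_z)$ give (a).

Now let $z_0<\infty$. Almost surely, the minimizers stay bounded, and their limit points are minimizers for $g_{z_0}$. For $\sigma<\sigma_{z_0}$, the fixed point $\sigma_{z_0}$ is almost surely not such a minimizer, by the local law of the iterated logarithm. Since $\sigma_z\uparrow\sigma_{z_0}$, dominated convergence gives (c).

For (a), take $\sigma\in(d_{z_0},(1-p)^2\sigma_{z_0})$ and a small $\delta>0$. With positive probability,
$$
|\xi(\rho^2)-\xi(\sigma^2)|\le\delta+\tfrac12\big(g_{z_0}(\rho)-g_{z_0}(\sigma)\big)\quad\text{for all }\rho\ge\sigma .
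$$
On this event, the limiting sum $I^++I^-$ is positive and all limiting minimizers lie within $2\delta/z_0$ of $\sigma$. Fatou's lemma gives (a).

*Step 2: $e^-\le\delta e^+$ near $z_0$.* Otherwise, $1-A(z)/\alpha(z)>\delta e^+$ along a sequence, and we may assume $\delta e^+<1/2$. Choose $r$ with
$$
\delta e^+<r\le\min\{1/2,\,1-A(z)/\alpha(z)\},
$$
and with $r\to0$ if $z_0<\infty$. Define
$$
h(\sigma)=\max\big\{z\sigma-(1-r)\alpha(z),\ (1+e^+)g_z(\sigma/(1+e^+)),\ g_{z_0}(\sigma)\big\},
$$
omitting the last term if $z_0=\infty$. Then $h\le h_z$, and Step 1 applies.

The difference $h-g_z$ is at least $r\alpha(z)$ on $(0,\sigma_z]$. It is at least $-e^+\alpha(g'(\sigma))$ on $(\sigma_z,\sigma_{z_0})$, and nonnegative beyond. By (a) and (c), eventually $W(h)>w(z)$, contradicting (A.3). In particular, $e^-\to0$.

*Step 3: $e^+\le Ce^-$ near $z_0$.* Otherwise, along a sequence, $r:=A(z)/\alpha(z)-1$ is positive and $e^-=o(r)$. Define
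$$
h(\sigma)=\sup_{z'\ge z}\Big\{z'\sigma-\max\big[(1+r)\alpha(z),\,(1-e^-)\alpha(z')\big]\Big\}.
$$
Then $h\ge h_z$, and Step 1 applies. Keeping only the second term of the maximum gives
$$
h-g_z\le e^-\alpha(z\vee g'(2\sigma)).
$$
Next, bound the maximum from below by the average of its terms with weights $p$ and $1-p$, and use $\alpha(z')\ge\alpha(z)+(z'-z)\sigma_z$. Once $e^-\le p$, this gives
$$
h-g_z\le-(pr-e^-)\alpha(z)\quad\text{on }(0,(1-p)^2\sigma_z].
$$
By (a) and (b), eventually $W(h)<w(z)$, contradicting (A.3). ∎

## B. Proofs

### B.1. Proof of Lemma 4.1

Part 1 follows from the definition of $x_i$. For part 2, let $j(i)$ be the largest $j\le t$ that maximizes $z_j\sigma_{i-1}(x)-a_j^*$. Both $z_j$ and $\sigma_{i-1}(x)$ are nonincreasing, so $j(i)$ is nondecreasing. A nondecreasing map of $\{1,\dots,t\}$ to itself has a fixed point $i$. At that point,
$$
h(\sigma_{i-1}(x))=z_i\sigma_{i-1}(x)-a_i^*\le|m_{i-1}(x)|.\qquad∎
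$$

### B.2. Proof of Theorem 4.1

We first give two lemmas. Let $N_t(x)$ count the queries at $x$ up to round $t$. Draw the noise sequence of each point in advance, and let $\bar y_{x,N}$ be the mean of its first $N$ observations.

**Lemma B.1.** For every sampling rule and every $x$:

1. $N_t(x)/v\le\sigma_t^{-2}(x)\le N_t(x)/v+1/\lambda$.
2. There is $Q_x$ with $\mathbb P(Q_x>r)\le2e^{-\lambda r^2/2}$ such that $|\mu_t(x)-\bar y_{x,N_t(x)}|\le vQ_x/N_t(x)$ whenever $N_t(x)\ge1$.
3. On an extended probability space, there is a downward Brownian motion $M_x$ on $[0,1]$ for which each $\sigma_t^2(x)$ is a stopping time, $M_x(\sigma_t^2(x))=m_t(x)$, and $M_x(0)=f(x)-\theta$.

*Proof.* (1) The posterior precision matrix is $\mathbf P_t=\mathbf K^{-1}+\operatorname{diag}(N_t/v)$, and $(\mathbf P_t^{-1})_{xx}\ge1/(\mathbf P_t)_{xx}$. For the other inequality, discard the observations away from $x$.

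(2) The posterior mean satisfies
$$
N_t(x)\big(\bar y_{x,N_t(x)}-\mu_t(x)\big)/v=(\mathbf K^{-1}\mu_t)_x .
$$
The right side is the conditional expectation of $(\mathbf K^{-1}f)_x$, a centered Gaussian of variance at most $1/\lambda$. Let $Q_x$ be the supremum of its absolute value, and apply Doob's inequality to its exponentials.

(3) Given the past and $x_t$, the increment $m_t(x)-m_{t-1}(x)$ is centered Gaussian with known variance $\sigma_{t-1}^2(x)-\sigma_t^2(x)$. The final increment $f(x)-\mu_T(x)$ is conditionally $N(0,\sigma_T^2(x))$. Join these increments by independent Brownian bridges, revealing each observation at the end of its piece. Each piece is then conditionally a Brownian motion of known duration. ∎

Let $M(1)=-\theta$, and let $S_\epsilon$ be Chernoff's stopping time for $\kappa=\epsilon^3$. Define the early-exit event
$$
\mathcal E_R=\{|M(\epsilon^2\rho^2)|\ge\epsilon\psi(\rho)\text{ for some }\rho\in[R,1/\epsilon]\}.
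$$
For deterministic $s\in(0,1]$, we have
$$
\mathcal R(s)=\tfrac12\int_{1-s}^1\phi_t(\theta)\,dt\asymp s,\qquad\mathbb P(|M(s)|\le r)\le Cr\ \text{ if }s\le\tfrac14\text{ or }r\ge\sqrt s. \tag{B.1}
$$

**Lemma B.2.** For every $B>0$,
$$
\lim_{R\to\infty}\limsup_{\epsilon\to0}\epsilon^{-1}\mathbb P(|M(0)|\le B\epsilon,\ \mathcal E_R)=0. \tag{B.2}
$$
Moreover, as $\epsilon\to0$, $\mathbb E[1/S_\epsilon]\sim\phi(\theta)W_*/\epsilon$ and $\mathcal R(S_\epsilon)\sim\frac12\phi(\theta)W_*\epsilon^2$.

*Proof.* The variable $M(0)/\epsilon$ has density $\epsilon\phi(\theta+\epsilon u)$. Given that it equals $u$, the Brownian bridge representation reads
$$
M(\epsilon^2\rho^2)/\epsilon=Y^u(\rho)-\epsilon\rho^2\Theta,\qquad\Theta=\theta+\epsilon u+\epsilon\xi(\epsilon^{-2}).
$$
Here $\Theta$ is bounded in probability. The correction term is at most $\rho|\Theta|$ for $\rho\le1/\epsilon$, and it tends to zero on compact sets. Together with (A.2), this proves (B.2).

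It also shows that, for almost every $u$, the conditional probability of $\{S_\epsilon<\epsilon^2\sigma^2\}$ tends to $\mathbb P(-I_g^-(\sigma)<u<I_g^+(\sigma))$. These probabilities have uniform Gaussian decay in $u$. Hence
$$
\epsilon^{-1}\mathbb P(S_\epsilon<\epsilon^2\sigma^2)\to\phi(\theta)\,\mathbb E\big(I_g^+(\sigma)+I_g^-(\sigma)\big)_+ .
$$
By (B.1), the left side is at most $Cg(\sigma)$. Integrating against $2\sigma^{-3}d\sigma$ gives the claim for $\mathbb E[1/S_\epsilon]$.

The optimal value $J(\kappa)$ of Chernoff's problem is concave, with $J(0+)=0$. It has supergradient $\mathbb E[1/S_\epsilon]-1$ at $\kappa=\epsilon^3$. Integration gives
$$
J(\epsilon^3)\sim\tfrac32\phi(\theta)W_*\epsilon^2 .
$$
Subtracting the sampling cost gives the claim for $\mathcal R(S_\epsilon)$. ∎

From now on, set
$$
\epsilon=\phi(\theta)W_*v/b,\qquad\text{so that}\qquad r^*_{n,T}=\tfrac12\phi(\theta)W_*\epsilon^2 .
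$$
The sign of the posterior mean is the Bayes classifier. By Lemma B.1(3), its expected loss at $x$ is at least $J(\epsilon^3)-\epsilon^3\mathbb E[\sigma_{T-1}^{-2}(x)]$. Averaging over $x$ and using Lemma B.1(1) gives
$$
\mathbb E[r_T]\ge J(\epsilon^3)-\epsilon^3(b/v+1/\lambda)=(1-o(1))\,r^*_{n,T}.\qquad∎
$$

### B.3. Proof of Theorem 4.2

We give three lemmas and then bound the loss. Note that $T\asymp n/\epsilon$ and $n\epsilon/\log n\to\infty$.

Write $f$ as the sum of $f_0\sim N(0,\mathbf K-\lambda I)$ and an independent $N(0,\lambda I)$ vector. Given $f_0$, the values $f(x)$ are independent with uniformly bounded densities.

Put $u_x=(f(x)-\theta)/\epsilon$. Call round $t$ *$Z$-ambiguous* if $|m_{t-1}(x_t)|\le Z\sigma_{t-1}(x_t)$. A round with $a_t^*>0$ is $z_t$-ambiguous.

**Lemma B.3.**

1. With probability $1-o(\epsilon^4)$, for all $Z,R\ge1$, at most $C(TZ/R+n\log^2b)$ rounds are $Z$-ambiguous with $\sigma_{t-1}(x_t)\ge R\epsilon$.
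2. For $Z,B\ge1$, the expected number of $Z$-ambiguous rounds with $|u_{x_t}|>B$ is at most $C(TZ^2/B+n)$.

*Proof.* Consider a query at $x$ that follows $N$ earlier queries there. At most $\sum_x(1+Q_x^2)$ queries have $N\le Q_x^2$. This sum has mean $O(n)$. Jensen's inequality gives $\mathbb E\exp(cn^{-1}\sum_xQ_x^2)\le C$, so the sum exceeds $n\log^2b$ with probability $o(\epsilon^4)$.

By Lemma B.1, every other $Z$-ambiguous query satisfies
$$
|\bar y_{x,N}-\theta|\le CZ/\sqrt N. \tag{B.3}
$$
In part 1, it also satisfies $N\le v/(R\epsilon)^2$. Given $f_0$, the numbers of indices $N$ with these two properties are independent across $x$. Each is at most $v/(R\epsilon)^2$ and has mean at most $CZ/(R\epsilon)$. By Bernstein's inequality, their sum exceeds $CTZ/R$ with probability at most $e^{-cn\epsilon ZR}$. A union bound over dyadic $Z$ and $R$ proves part 1.

For part 2, condition on the noise and use Chebyshev's inequality. The probability that (B.3) holds and $|u_x|>B$ is at most
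$$
CZN^{-1/2}\min\{1,\,Z^2/(NB^2\epsilon^2)\}.
$$
Now sum over $N$ and $x$. ∎

Define $t(z)=\#\{t:z_t\ge z\}$ and
$$
A_n(z)=\min_{t\le t(z)}a_t^*/\epsilon,\qquad h_{n,z}(\sigma)=\max_{t\le t(z)}(z_t\sigma-a_t^*/\epsilon)=\sup_{z'\ge z}\{z'\sigma-A_n(z')\},
$$
with $\min\emptyset=\infty$. The function $A_n$ is nondecreasing.

**Lemma B.4.** There are constants $z_*,C_0$ and an event $\mathcal G$ of probability $1-o(\epsilon^4)$ on which:

1. $\sup_z|t(z)/T-w(z)/W_*|\le\epsilon$.
2. $A_n(z)\le C_0\alpha(z)$ for $z_*\le z\le\sqrt{5.5\log(1/\epsilon)}$.
3. For each $z\ge0$, we have $h_{n,z}\ge\psi$ on $[\bar R_z,1/\epsilon]$, where $\bar R_z\ge2$ does not depend on $n$.

*Proof.* Part 1 fails with probability at most $2e^{-2T\epsilon^2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Let $\mathcal G$ be the event that part 1 and Lemma B.3(1) both hold.

In the range of part 2, Lemma A.2 gives $d_z\le\epsilon^{-0.95}$ for large $n$. With $z_*$ large, at least $cTz/d_z$ rounds therefore have $z_t\in[z,2z)$. Suppose all of them had $a_t^*>C_0\epsilon\alpha(z)$. They would then all be $2z$-ambiguous with $\sigma_{t-1}(x_t)\ge C_0\epsilon d_z/2$. For large $C_0$, this contradicts Lemma B.3(1).

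For part 3, use the slope $z'=\sqrt{5.5\log\sigma}$, for which $\alpha(z')=\sigma^{11/12+o(1)}$. ∎

**Lemma B.5.** For every $z>0$, $A_n(z)\to\alpha(z)$ in probability.

*Proof.* We show that every limit of $A_n$ satisfies (A.3).

*Step 1: a law of large numbers.* Put $\rho_N=\sqrt{v/N}/\epsilon$. Using independent Brownian motions $\xi_x$, realize the noise so that
$$
\bar y_{x,N}-\theta=\epsilon Y_x(\rho_N),\qquad Y_x(\rho)=u_x+\xi_x(\rho^2).
$$
For bounded measurable $\Phi$,
$$
\frac1{n\epsilon\phi(\theta)}\sum_{|u_x|\le B}\Phi(Y_x)\to\int_{-B}^B\mathbb E\Phi(Y^u)\,du\quad\text{in probability}. \tag{B.4}
$$
Indeed, given $f_0$, the variance of the left side is $O(1/(n\epsilon))$. Up to $O(\epsilon)$, its conditional mean is the right side multiplied by
$$
\frac1{n\phi(\theta)}\sum_x\phi_\lambda(\theta-f_0(x)).
$$
This factor has mean one. By the Gaussian Poincaré inequality, its variance is $O(\|\mathbf K\|_{\rm op}/n)$.

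We will combine (B.4) with the budget identity
$$
\frac{W_*\,t(z)}{T}=\frac1{n\epsilon\phi(\theta)}\sum_x\rho^{-2}_{N_{t(z)}(x)}. \tag{B.5}
$$

*Step 2: regular points.* Given $B$ and $R$, call a point with $|u_x|\le B$ *regular* if the following hold, and *irregular* otherwise:

- $Q_x\le\epsilon^{-1/2}$;
- $\mathcal E_R$ does not occur for $M_x$;
- $|\xi_x(s)-\xi_x(s')|\le\epsilon^{1/4}$ whenever $s,s'\le4R^2$ and $|s-s'|\le\epsilon$.

For a regular point and $N=N_t(x)$, Lemma B.1 gives
$$
\sigma_t(x)/\epsilon=\rho_N+o(1),\qquad m_t(x)/\epsilon=Y_x(\rho_N)+o(1), \tag{B.6}
$$
uniformly whenever $\sigma_t(x)\le R\epsilon$ or $\rho_N\le R$.

For integers $B_j\ge j$ and $R_j\ge20B_j$, let
$$
X_{n,j}=\frac{\#\{j\text{-ambiguous rounds with }|u_{x_t}|>B_j\}}{T}+\frac{\#\{\text{irregular points for }B_j,R_j\}}{n\epsilon}.
$$
By Lemma B.3(2), Lemma B.1(2) and (B.2), we can choose $B_j$ and then $R_j$ so that $\limsup_n\mathbb EX_{n,j}\le4^{-j}$.

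Let $\tau_h^R$ be defined like $\tau_h$, with the supremum restricted to $\rho\le R$. By a *polygon* we mean a piecewise linear function $\bar h$ with rational vertices and $\bar h(0)<0$. For polygons and integer $R$, the functionals $\tau^R_{\bar h}$ are bounded and form a countable family.

Suppose the lemma fails. By Markov's inequality and a diagonal argument, along a subsequence we can choose one outcome in $\mathcal G$ for each $n$ such that:

- $A_n$ stays away from $\alpha$ at some fixed argument;
- (B.4) holds for this countable family and all $B_j$;
- $\lim_j\limsup_nX_{n,j}=0$.

By Helly's theorem, a further subsequence has $A_n\to A$ pointwise, with $A\le C_0\alpha$ on $[z_*,\infty)$. Define $h_z$ from $A$ as in Lemma A.3.

Fix $z>0$, an admissible $h$, and $\delta>0$ with $h(0)+3\delta<0$. Take $j$ large, and put $B=B_j$ and $R=R_j$. We let $n\to\infty$, then $j\to\infty$, and finally $\delta\to0$.

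*Step 3: $h\le h_z$ implies $W(h)\le w(z)$.* By compactness, finitely many of the lines defining $h_z$ show that eventually $h_{n,z}\ge h-\delta$ on $[0,R]$. Choose a polygon with $h-3\delta\le\bar h\le h-2\delta$ on $[0,2R]$.

For regular $x$, apply Lemma 4.1(2) with $t=t(z)$. By Lemma B.4(3) and the absence of an early exit, the resulting round has $\sigma_{i-1}(x)\le R\epsilon$. Then (B.6) gives
$$
\rho^{-2}_{N_{t(z)}(x)}\ge\tau^{2R}_{\bar h}(Y_x).
$$
The functional on the right is at least $\tau_{h-3\delta}$, and it is bounded uniformly in $j$. Thus (B.4) and (B.5) give $w(z)\ge W(h-3\delta)$. Let $\delta\to0$.

*Step 4: $h\ge h_z$ implies $W(h)\ge w(z)$.* Here $A(z)\ge-h(0)>0$. So eventually $a_t^*>0$ for all $t\le t(z)$.

Choose $Z\ge j$ with $R^2w(Z)\le1/j$. The first $t(Z)$ rounds bring only $O(n\epsilon/j)$ points to $\rho_N\le R$. Count these points as irregular too.

Using a finite grid of slopes in $[z,Z]$ and the monotonicity of $A_n$, we eventually have
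$$
z_t\sigma-a_t^*/\epsilon\le h(\sigma)+\delta\quad\text{for }\sigma\le R\text{ and }t(Z)<t\le t(z). \tag{B.7}
$$
Choose a polygon with $h+2\delta\le\bar h\le h+3\delta$ on $[0,R]$. For regular $x$, Lemma 4.1(1), (B.6) and (B.7) give
$$
|Y_x(\rho_N)|\le h(\rho_N)+\delta+o(1)\quad\text{for all }N<N_{t(z)}(x)\text{ with }\rho_N\le R .
$$
Consecutive values of $\rho_N^2$ in this range differ by $O(\epsilon^2)$. Regularity therefore yields
$$
\rho^{-2}_{N_{t(z)}(x)}\le\tau_{\bar h}^R(Y_x)+o(1).
$$

The other rounds up to $t(z)$ are of three kinds.

- Rounds with $z_t\ge j$. There are $O(w(j)T)$ of them.
- Rounds with $z_t<j$ and $|u_{x_t}|>B$. There are at most $X_{n,j}T$.
- Rounds with $z_t<j$ at irregular points. Since $h+\delta<0$ near zero, (B.7) allows only $O(\epsilon^{-2})$ of them per point, uniformly in $j$. Their total is $O((X_{n,j}+1/j)T)$.

All three are negligible in our order of limits. Finally, (A.2) gives
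$$
\int_{-B}^B\mathbb E\tau_{\bar h}^R(Y^u)\,du\le W(h+3\delta)+O(BR^{-2}).
$$
Hence (B.4) and (B.5) give $w(z)\le W(h+3\delta)$. Let $\delta\to0$.

Lemma A.3 now gives $A=\alpha$, a contradiction. ∎

*Completion of the proof.* For an even function $\omega\ge0$, define $\mathcal R_\omega$ like $\mathcal R$, with $\omega(M(0))$ in place of $|M(0)|$. The sign of a Gaussian posterior mean is the Bayes decision for every such $\omega$, so stopping later cannot increase $\mathcal R_\omega$. For any stopping times $S$ and $S'$, it follows that
$$
\mathcal R_\omega(S)\le\mathcal R_\omega(S\vee S')\le\mathcal R_\omega(S')+\mathbb E[\omega(M(0));\,S>S']. \tag{B.8}
$$
Take $M=M_x$ and $S=\sigma_{T-1}^2(x)$. Split the loss into $\omega_1(u)=|u|\mathbf 1\{|u|\le B\epsilon\}$ and $\omega_2(u)=|u|\mathbf 1\{|u|>B\epsilon\}$.

*Large gaps.* Let $S'$ be the first time that $|M(s)|\ge\epsilon\psi(\sqrt s/\epsilon)$ or $\sqrt s=\bar R_0\epsilon$. On $\mathcal G$, Lemmas 4.1(2) and B.4(3) give $S\le S'$. By the Cauchy–Schwarz inequality, the last term of (B.8) is $o(\epsilon^2)$.

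By (B.1), the event $2^i<\sqrt{S'}/(\bar R_0\epsilon)\le2^{i+1}$ has probability at most $C\epsilon2^i\sqrt{i+1}$. On it, the conditional risk is at most
$$
C\epsilon2^i\phi\Big(\sqrt{5\log(2^i\bar R_0)}\Big)\le C\epsilon2^{-3i/2}.
$$
Its contribution is therefore at most $C\epsilon^2\sqrt{i+1}\,2^{-i/2}$, which is summable.

For fixed $R$, the event $\sqrt{S'}\le R\epsilon$ has probability $O(\epsilon)$. On it, the conditional $\omega_2$-risk is at most $\epsilon\,\mathbb E[R|\xi(1)|;\,R|\xi(1)|>B]$. Hence, uniformly in $x$,
$$
\lim_{B\to\infty}\limsup_n\epsilon^{-2}\mathcal R_{\omega_2}(S)=0.
$$

*Small gaps.* Fix $\delta>0$ and $R\ge\bar R_0$, and now let $S'=S_{(1+\delta)\epsilon}\vee\delta^2\epsilon^2$. By Theorem 4.4 and Lemma A.1, for $\sigma>0$,
$$
\sup_{z>0}\{z\sigma-\alpha(z)\}=g(\sigma)>(1+\delta)\,g(\sigma/(1+\delta)).
$$
By Lemma B.5, $h_{n,0}$ exceeds the right side throughout $[\delta,R]$ on an event $\mathcal G'\subset\mathcal G$ of probability $1-o(1)$. On $\mathcal G'\setminus\mathcal E_R$, Lemma 4.1(2) gives $S\le S'$.

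The fraction of points with $|u_x|\le B$ has second moment $O(\epsilon^2)$, by independence given $f_0$. After averaging (B.8) over $x$, the complement of $\mathcal G'$ therefore contributes $o(\epsilon^2)$. By (B.2), the contribution of $\mathcal E_R$, divided by $\epsilon^2$, vanishes as $n\to\infty$ and then $R\to\infty$.

Finally, Lemma B.2 and (B.1) give
$$
\mathcal R_{\omega_1}(S')\le\mathcal R(S_{(1+\delta)\epsilon})+\mathcal R(\delta^2\epsilon^2)\le\big((1+\delta)^2+C\delta^2+o(1)\big)\,r^*_{n,T}.
$$
Letting $R\to\infty$, $\delta\to0$ and $B\to\infty$ gives $\limsup_n\mathbb E[r_T]/r^*_{n,T}\le1$. Theorem 4.1 gives the reverse inequality. ∎

### B.4. Proof of Theorem 4.3

(1) Given a nonadaptive design, the posterior variances are deterministic. By (B.1), Lemma B.1(1) and Jensen's inequality, the expected loss is at least
$$
\frac cn\sum_x\sigma_{T-1}^2(x)\ge\frac{c}{b/v+1/\lambda}.
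$$

(2) After $N$ queries at $x$, its posterior mean is $M_x(v/(v+N))$, where the $M_x$ are independent downward Brownian motions with $M_x(1)=0$. Fix $\delta\in(0,1)$. There is $c_\delta>0$ such that, with $Z$ defined by $Te^{-Z^2/2}=c_\delta n/2$, the following hold with probability tending to one:

- some point has $|M_x|\le\delta$ throughout;
- at least $2c_\delta n$ points have $M_x(s)\in[1,1+\delta]$ for all $s\le v/(v+1)$;
- at most $c_\delta n$ rounds have $z_t>Z$.

By the first property, the maximum of $z_t\sigma_{t-1}-|m_{t-1}|$ is always at least $-\delta$. At least $c_\delta n$ points of the second kind are never queried with $z_t>Z$. After its first query, such a point is queried again only if $Z\sigma_{t-1}(x)\ge1-\delta$. For large $n$, it therefore ends with
$$
\sigma_{T-1}^{-2}(x)\le Z^2/(1-\delta)^2+1/v,\qquad|m_{T-1}(x)|\le1+\delta .
$$
The posterior expected loss of a point with mean $m$ and standard deviation $\sigma$ is $\mathbb E(\sigma\xi(1)-|m|)_+$. For these points it is at least
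$$
\exp\Big(-(1+o(1))\frac{(1+\delta)^2Z^2}{2(1-\delta)^2}\Big).
$$
Since $Z^2\sim2\log b$ and $\delta$ is arbitrary, $\mathbb E[r_T]\ge b^{-1-o(1)}$. ∎
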